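\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\newcommand{\EE}{\mathbb{E}}
\renewcommand{\thesection}{\Roman{section}}

\begin{document}

\title{Finding Individual Bulk Eigenvalues of Very Large\\ Generic and Disordered Spin Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $L$ spins $1/2$ with finite-range interactions on a $d$-dimensional cubic lattice, a matrix of dimension $D=2^L$. For three classes of models we prove that $\Tr e^{-itH}$ at times $|t|\le 2L^{-1/3}$ determines the $k$-th eigenvalue, for all $k$ with $k/D$ bounded away from $0$ and $1$, with an absolute error that vanishes as $L\to\infty$. The error is $O(L^{-a})$, $a>0$, for almost every member of a one-parameter family of translation-invariant models whose normalized cumulants are not all constant. It is almost surely $O((\log L/L)^{1/d})$ for arbitrary bounded interactions in independent, identically distributed fields with a finite fourth moment and a density bounded below on an interval. If that density also has a power-law lower bound at large fields, the error is $O(e^{-L^a})$. Down to these scales the number of levels in a bulk interval follows the Gaussian law. In exact arithmetic, one random vector and $O((\log D)^{2/3})$ matrix-vector products attain these accuracies. A deterministic algorithm attains any accuracy $\delta$ above them in time polynomial in $L$ and $1/\delta$.
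\end{abstract}

\section{Introduction}

A Hamiltonian of $L$ spins is specified by about $L$ numbers, yet it has $D=2^L$ eigenvalues $E_1\le\dots\le E_D$. Diagonalization is feasible only for small $L$. For larger systems one computes the density of states (DOS) by the equation-of-motion method~\cite{Alben}, in which a random state is propagated in time and its overlap with the initial state is Fourier transformed.

Hams and De Raedt~\cite{HDR} identified the two errors that govern this method. The statistical error on the normalized trace of the propagator is at most $D^{-1/2}$, so it improves with the size of the matrix. The energy resolution is the inverse of the integration time and shows no such improvement. Later analyses for general matrices also give a resolution inversely proportional to the number of matrix-vector products~\cite{CTU}, and for normal matrices this is known to be optimal~\cite{Musco}.

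In this paper we show that for generic lattice Hamiltonians the resolution also improves with size. An integration time that tends to zero locates each bulk eigenvalue $E_k$, with its correct index, up to an error that tends to zero. In one class of interacting models the error is smaller than every inverse power of $L$. The reason is that the exact eigenvalue distribution has almost no structure between the energy scale $L^{1/3}$ and this very small scale.

Reading off levels from a smoothed distribution is an old prescription of nuclear spectroscopy~\cite{Ratcliff}. The rigorous results for spin systems that we know of concern much coarser scales. The DOS tends to a Gaussian of width $\sqrt L$~\cite{HMH,KLW}, and Berry--Esseen bounds~\cite{BC,CBGAS} fix a bulk eigenvalue to within a power of $\log L$. Tasaki~\cite{Tasaki} treated windows of constant width at specially chosen energies, and remarked that no rigorous result exploits the nearly continuous spectrum expected of generic models. The algorithms of Ref.~\cite{Equil} approximate all ordered eigenvalues with a tolerance that is a fraction of an extensive energy. For classical lattice systems there is the local limit theorem of Ref.~\cite{DT}.

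To reach an energy scale $\eta$ one has to control $\Tr e^{-itH}$ up to times of order $1/\eta$. Perturbation theory in $t$ fails long before that. In our third class of models these times are also far beyond the moment at which the light cone covers the whole system. We therefore do not compute the trace at long times, but prove that it is negligible.

Several ingredients are borrowed. Disjoint light cones are a standard tool for shallow circuits, see e.g.~\cite{BGL}. Discarding exceptional parameters is reminiscent of the transversality method for Bernoulli convolutions~\cite{Solomyak}, and averaging over local fields goes back to Wegner~\cite{Wegner}. That a strong field produces a long-lived local quantity is familiar from Schrieffer--Wolff theory~\cite{BDL} and prethermalization~\cite{ADHH}.

Section~\ref{sec:models} defines the models and Section~\ref{sec:theory} states the main theorem. The resulting algorithms are described in Section~\ref{sec:method}. Section~\ref{sec:time} treats the trace of the propagator at short and long times. We prove the main theorem in Section~\ref{sec:accuracy} and analyze the algorithms in Section~\ref{sec:errors}. Section~\ref{sec:conclusions} discusses the scope of the results. The three long-time estimates are proved in the appendices.

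\section{Spin $1/2$ Models}\label{sec:models}

The spins occupy the cube $\Lambda=\{1,\dots,\ell\}^d$, so that $L=\ell^d$. Distances are taken in the maximum norm. We fix a range $r\ge1$ and write
\begin{equation}\label{eq:H}
H=\sum_P J_P\,P .
\end{equation}
Here $J_P$ is real and $P$ runs over the Pauli strings (products of matrices $\sigma^\alpha_x$ on distinct sites, the identity excluded) whose support lies in $\Lambda$ and has diameter at most $r$. For $Q\subset\Lambda$, $H_Q$ is the sum of the terms supported in $Q$.

We denote the normalized trace by $\tr$, the operator norm by $\|A\|$, and put $\|A\|_2^2=\tr A^\dagger A$. Pauli strings are orthonormal, so the eigenvalues of $H$ have mean zero and variance $\Sigma^2=\sum_PJ_P^2$. We study three classes of models.

\subsection*{A. Generic translation-invariant models}

Let $J_P=J^{(1)}_P+\lambda J^{(2)}_P$, where $J^{(1)}$ and $J^{(2)}$ are translation invariant and linearly independent. For $x=(x_1,x_2)$ let $H(x)$ be the model with coefficients $x_1J^{(1)}+x_2J^{(2)}$. Let $\kappa_j(x)$ be the $j$-th cumulant per site of its eigenvalue distribution on a large torus. This is a homogeneous polynomial of degree $j$ that does not depend on the size of the torus (see Section~\ref{sec:time}). We assume that
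\begin{equation}\label{eq:cum}
\kappa_j(1,\lambda)/\kappa_2(1,\lambda)^{j/2}\ \text{ is not constant in $\lambda$, for some } j\ge3 .
\end{equation}
This excludes families such as free spins in a rotating field, in which $\lambda$ merely rescales the spectrum.

The condition is easy to check. The XXZ model with anisotropy $\lambda$ has $\kappa_2=d(2+\lambda^2)$ and $\kappa_3=-6d\lambda$. The Ising model in a transverse field $\lambda$ has $\kappa_2=d+\lambda^2$ and $\kappa_4=12d^2-14d-8d\lambda^2-2\lambda^4$. Both satisfy~(\ref{eq:cum}) in every dimension.

\subsection*{B. Random fields}

Let
\begin{equation}
H=H_0+\sum_{x\in\Lambda}h_x\sigma^z_x ,
\end{equation}
where $H_0$ is any deterministic Hamiltonian of the form~(\ref{eq:H}), with coefficients bounded uniformly in $\ell$. The fields $h_x$, $x\in\mathbb N^d$, are independent and identically distributed with $\EE h_x^4<\infty$. Their density $p$ is bounded below by a positive constant on some interval. Uniform and Gaussian fields of arbitrarily small strength are included.

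\subsection*{C. Random fields with a power-law tail}

The model is as in B, and in addition $p(h)\ge p_0h^{-1-\nu}$ for all sufficiently large $h$, with $p_0>0$. Necessarily $\nu>4$, but $\nu$ may be arbitrarily large and $p_0$ arbitrarily small. An example is the Heisenberg model in weak fields that follow a Student distribution with five degrees of freedom.

\medskip
We say that a statement holds \emph{almost always} if it holds for all sufficiently large $\ell$, for Lebesgue-almost every $\lambda$ in class A and with probability one in classes B and C. The positive constants $c,C$ may change from line to line. They may depend on the parameters of the model, including $\lambda$, and on the number $\epsilon$ introduced below. They do not depend on $\ell$ or on the realization of the fields.

Almost always
\begin{equation}\label{eq:basic}
cL\le\Sigma^2\le CL,\qquad \max_P|J_P|\le CL^{1/4},\qquad \|H\|\le\sum_P|J_P|\le CL .
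\end{equation}
In classes B and C the upper bounds follow from the strong law of large numbers and $\EE h_x^4<\infty$. For the lower bound, the coefficients of the $\sigma^z_x$ are independent and each exceeds a fixed constant in modulus with probability at least $c$. Chernoff's bound and the Borel--Cantelli lemma then apply.

\section{Theory}\label{sec:theory}

The signal of the equation-of-motion method is
\begin{equation}
f(t)=\tr e^{-itH}=\frac1D\sum_{k=1}^De^{-itE_k}.
\end{equation}
We put $t_*=L^{-1/3}$ and use the window $\chi(s)$ that equals $1$ for $|s|\le1$, vanishes for $|s|\ge2$, and is linear in between. The short-time DOS and its integral are
\begin{align}
\rho(E)&=\frac1{2\pi}\int e^{itE}\chi(t/t_*)f(t)\,dt,\\
G(E)&=\int_{-\infty}^E\rho(E')\,dE'
=\frac12+\frac1\pi\int_0^{2t_*}\chi(t/t_*)\,\frac{\im\left[e^{itE}f(t)\right]}{t}\,dt. \label{eq:G}
\end{align}
The function $\rho$ is the exact DOS, normalized to one, convolved with an integrable kernel of width $L^{1/3}$. For the three classes we define the energy scale
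\begin{equation}\label{eq:eta}
\eta_L=\begin{cases}
L^{-a} & \text{(A), where $a>0$ depends only on $d$ and $j$},\\
(\log L/L)^{1/d} & \text{(B)},\\
\exp(-L^a) & \text{(C), for any fixed } 0<a<1/(1+d+\nu d).
\end{cases}
\end{equation}
Let $\Phi$ be the standard normal distribution function and $\varphi_\Sigma$ the centered normal density of variance $\Sigma^2$. Fix $0<\epsilon<1/2$, define $z$ by $\Phi(-z)=\epsilon/2$, and put ${\cal B}=[-z\Sigma,z\Sigma]$. We call $k$ a \emph{bulk index} if $\epsilon D\le k\le(1-\epsilon)D$.

\medskip\noindent
\textbf{Theorem 1.} {\sl In each of the classes A, B and C the following holds almost always. For every bulk index $k$ the equation $G(\gamma_k)=k/D$ has exactly one solution $\gamma_k\in{\cal B}$, and
\begin{equation}\label{eq:rigid}
|E_k-\gamma_k|\le C\eta_L .
\end{equation}
Moreover, for every interval $I\subset{\cal B}$ of length $|I|>0$,
\begin{equation}\label{eq:local}
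\#\{k:E_k\in I\}=D\left(\int_I\varphi_\Sigma(E)\,dE\right)
\left[1+O\!\left(L^{-1/12}+\frac{\eta_L}{|I|}\right)\right].
\end{equation}}

In particular no gap between consecutive bulk levels exceeds $C\eta_L$.

In class A both the exceptional set and the power law are unavoidable. The Ising chain in a longitudinal field $\lambda$ satisfies~(\ref{eq:cum}), as $\kappa_2=1+\lambda^2$ and $\kappa_3=6\lambda^2$. Its eigenvalues have the form $n_1+\lambda n_2$ with integers $|n_i|\le L$. For rational $\lambda$ its gaps do not shrink, and for every $\lambda$ some gap in ${\cal B}$ is at least $cL^{-3/2}$.

\section{Short-time method}\label{sec:method}

Theorem 1 reduces the computation of $E_k$ to that of $f(t)$ on a very short interval. With a random state the procedure is as follows.
\begin{enumerate}
\item Draw one vector $\psi$ uniformly from the complex unit sphere.
\item Compute $\langle\psi|H^n\psi\rangle$ for $n<q$, where $q=\lceil C L^{2/3}\rceil$ and $C$ is sufficiently large.
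\item In~(\ref{eq:G}), replace $f(t)$ by $\sum_{n<q}(-it)^n\langle\psi|H^n\psi\rangle/n!$.
\item Solve the resulting equation $G(E)=k/D$ for $E\in{\cal B}$.
\end{enumerate}
Alternatively, $f(t)$ can be obtained from a cluster expansion, and then no vector of length $D$ is needed.

\medskip\noindent
\textbf{Theorem 2.} {\sl In each of the classes A, B and C the following holds almost always.

(i) In exact arithmetic, the procedure above uses $O((\log D)^{2/3})$ matrix-vector products and stores three vectors. With probability at least $1-D^{-1/4}$ over $\psi$, it returns $E_k$ to within $C\eta_L$ for all bulk indices simultaneously.

(ii) There is a deterministic algorithm which, given the coefficients $J_P$, a bulk index $k$ and a number $\delta$ with $C\eta_L\le\delta\le1$, computes $E_k$ to within $\delta$ in time polynomial in $L$ and $1/\delta$.}

\medskip
Thus in class C every bulk eigenvalue can be found to any fixed inverse power of $L$ in time polynomial in $\log D$.

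\section{Time Evolution}\label{sec:time}

\subsection*{A. Short times}

We use the standard cluster expansion in the following form~\cite{HKT,WA}.

\medskip\noindent
{\sl The Taylor series of $\log\tr\exp(\sum_P\zeta_PP)$ at $\zeta=0$ contains only monomials whose strings form a connected cluster, two strings being adjacent if their supports overlap. A monomial of degree $n$ has a coefficient of modulus at most $C^n$, and at most $C^n$ such monomials contain a given string. All monomials of degree at most $n$ and their coefficients can be computed in time $\mathrm{poly}(L)\,C^n$. Here $C$ depends only on $d$ and $r$.}
\medskip

A connected cluster of fixed size cannot wind around a large torus, which proves the assertion about $\kappa_j$ in Section~\ref{sec:models}.

A product of $n$ numbers is bounded by the $n$-th power of the largest modulus. Hence the term of order $t^n$ in $\log f(t)$ is bounded by $(C|t|)^n\sum_P|J_P|^n$. By~(\ref{eq:basic}), for $n\ge3$ and $|t|\le2t_*$ this is at most
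\begin{equation}\label{eq:order}
C\Sigma^2t^2\,(CL^{-1/12})^{n-2}.
\end{equation}
The terms of order one and two are $0$ and $-\Sigma^2t^2/2$. Therefore, for $|t|\le 2t_*$,
\begin{equation}
\left|f(t)-e^{-\Sigma^2t^2/2}\right|\le CL^{-1/12}\,\Sigma^2t^2e^{-\Sigma^2t^2/4}.
\end{equation}
Since $\Sigma^2t_*^2\ge cL^{1/3}$, Fourier inversion gives, almost always,
\begin{equation}\label{eq:gauss}
\sup_E|\rho(E)-\varphi_\Sigma(E)|\le \frac{CL^{-1/12}}{\Sigma},\qquad
\sup_E|G(E)-\Phi(E/\Sigma)|\le CL^{-1/12}.
\end{equation}

\subsection*{B. Factorization over light cones}

Put $\alpha_t^Y(A)=e^{itH_Y}Ae^{-itH_Y}$. We need the Lieb--Robinson bound~\cite{LR} in the form given in Ref.~\cite{NSY}.

\medskip\noindent
{\sl If $A$ is supported in $X\subset Y\subset Y'$, then
\begin{equation}\label{eq:LR}
\|\alpha_t^{Y'}(A)-\alpha_t^Y(A)\|\le C\|A\|\,|X|\,e^{v|t|-\dist(X,Y'\setminus Y)} .
\end{equation}
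The constants $C$ and $v$ depend only on $d$, $r$ and a bound on the coefficients of the strings that act on more than one site. The set $Y'$ may also be a torus or, for bounded coefficients, all of $\mathbb Z^d$.}
\medskip

In particular the fields $h_x$ do not enter these constants.

Let ${\cal T}_Q$ be the normalized partial trace over $Q$. Equivalently, ${\cal T}_QA$ is the average of $PAP$ over all $4^{|Q|}$ Pauli strings on $Q$, the identity included. Choose sets $Q_i\subset Q_i^+\subset\Lambda$, with the $Q_i^+$ disjoint and $\dist(Q_i,\Lambda\setminus Q_i^+)\ge R$. Put
\begin{equation}\label{eq:Delta}
U_i=\exp(-itH_{Q_i^+}),\qquad \Delta_i=\|U_i-{\cal T}_{Q_i}U_i\|_2\le1 .
\end{equation}
We claim that
\begin{equation}\label{eq:factor}
|f(t)|\le\exp\Big(-\frac12\sum_i\Delta_i^2\Big)+CLe^{v|t|-R}.
\end{equation}

To see this, let $U=e^{-itH}$ and $P=\prod_iP_i$, with independent uniformly random strings $P_i$ on $Q_i$. Then
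\[
f(t)=\tr PUP=\tr\left[U\alpha_t^\Lambda(P)P\right].
\]
By~(\ref{eq:LR}) we may replace $\alpha^\Lambda_t(P)$ by $\prod_iU_i^\dagger P_iU_i$, at the cost of the last term of~(\ref{eq:factor}). Averaging over the $P_i$ then gives $\tr[U\prod_iU_i^\dagger{\cal T}_{Q_i}U_i]$. The factors have disjoint supports, so by the Schwarz inequality the modulus is at most
\[
\prod_i\|{\cal T}_{Q_i}U_i\|_2=\prod_i(1-\Delta_i^2)^{1/2}.
\]
This proves~(\ref{eq:factor}).

\subsection*{C. Long times}

The three classes require different estimates.

In class A, let
\[
m(t)=\max_\alpha\|\alpha_t^{\mathbb Z^d}(\sigma_0^\alpha)-\sigma_0^\alpha\|_2
\]
measure how far the infinite system is from a recurrence. In Appendix~\ref{app:A} we prove that there is an exponent $K=K(d,j)$ such that, for almost every $\lambda$,
\begin{equation}\label{eq:estA}
m(t)\ge c\min(t,t^{-K})\qquad\text{for all } t>0 .
\end{equation}

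In Appendix~\ref{app:B} we prove that in class B, and hence in class C, for all $t>0$ and all integers $n\ge1$,
\begin{equation}\label{eq:estB}
\EE|f(t)|\le C\exp\left(-\frac{c\min(t^2,1)L}{(t+n)^d}\right)+CLe^{-n}.
\end{equation}

In Appendix~\ref{app:C} we prove that in class C, for all $t\ge1$ and all integers $n\ge1$,
\begin{equation}\label{eq:estC}
\EE|f(t)|\le C\exp\left(-\frac{cL}{n^{d+\nu d}}\right)+CtLe^{-4n}.
\end{equation}
The first term of~(\ref{eq:estC}) does not depend on $t$. This is what takes us beyond the light cone.

Put $T=c_0/\eta_L$ with a sufficiently small constant $c_0>0$. We now show that almost always
\begin{equation}\label{eq:key}
\int_{t_*}^T|f(t)|\,dt\le\frac1{LT}.
\end{equation}

\emph{Class A.} Take $a<1/(2K+d)$. In~(\ref{eq:factor}) let the $Q_i$ be single sites, at the centers of at least $cL/R^d$ disjoint cubes $Q_i^+$ of radius $R=\lceil vt+8\log L\rceil$. For a Pauli matrix $\sigma$ on $Q_i$ we have $\|U_i-\sigma U_i\sigma\|_2\le2\Delta_i$. Together with~(\ref{eq:LR}) this gives $2\Delta_i\ge m(t)-CL^{-8}$. By~(\ref{eq:estA}), $\sum_i\Delta_i^2$ is then at least a positive power of $L$, uniformly for $t_*\le t\le T$. Hence $|f(t)|\le CL^{-7}$ on this interval, and~(\ref{eq:key}) follows.

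\emph{Class B.} Take $n=\lceil8\log L\rceil$ in~(\ref{eq:estB}). For $t_*\le t\le1$ the modulus of the exponent is at least $cL^{1/3}/(\log L)^d$. For $1\le t\le T$ it is at least $cL/(2T)^d$, which exceeds $7\log L$ if $c_0$ is small. Thus the integral in~(\ref{eq:key}) has expectation at most $CL^{-6}$. By Markov's inequality~(\ref{eq:key}) fails with probability at most $CL^{-4}$, which is summable in $\ell$.

\emph{Class C.} Choose $a'$ with $a<a'<1/(1+d+\nu d)$ and take $n=\lceil L^{a'}\rceil$. Since $\nu>4$, we also have $a'(d+1)<1/3$. We use~(\ref{eq:estB}) for $t_*\le t\le1$ and~(\ref{eq:estC}) for $1\le t\le T$. For large $L$ both give $\EE|f(t)|\le e^{-n/2}$. So~(\ref{eq:key}) fails with probability at most $LT^2e^{-n/2}$, which is again summable.

\section{Accuracy of the computed eigenvalues}\label{sec:accuracy}

Let $F(E)$ be the fraction of eigenvalues not exceeding $E$. Esseen's smoothing inequality~\cite{Petrov} reads as follows.

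\medskip\noindent
{\sl Let $F$ be a probability distribution function. Let $G$ be a differentiable function of bounded variation with the same limits at $\pm\infty$. If $f$ and $g$ are their Fourier--Stieltjes transforms, then for all $T>0$
\begin{equation}
\sup_E|F(E)-G(E)|\le C\int_{-T}^T\frac{|f(t)-g(t)|}{|t|}\,dt+\frac CT\sup_E|G'(E)|,
\end{equation}
with an absolute constant $C$.}
\medskip

In our case $g(t)=\chi(t/t_*)f(t)$. The integrand is even and vanishes for $|t|\le t_*$. From~(\ref{eq:key}) and~(\ref{eq:gauss}) we obtain
\begin{equation}\label{eq:FG}
\sup_E|F(E)-G(E)|\le\frac C{t_*LT}+\frac C{\Sigma T}\le\frac{C\eta_L}{\Sigma}.
\end{equation}

By~(\ref{eq:gauss}), on ${\cal B}$ the slope of $G$ lies between $c/\Sigma$ and $C/\Sigma$. At the two ends of ${\cal B}$ the values of $G$ tend to $\epsilon/2$ and $1-\epsilon/2$. Hence $\gamma_k$ exists, is unique, and lies at distance at least $c\Sigma$ from both ends. For a sufficiently large constant $C_1$, (\ref{eq:FG}) gives
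\begin{equation}
F(\gamma_k-C_1\eta_L)<k/D<F(\gamma_k+C_1\eta_L),
\end{equation}
which proves~(\ref{eq:rigid}).

Since $G$ is continuous, (\ref{eq:FG}) also holds for the left limits of $F$. So the fraction of eigenvalues in $I$ equals $\int_I\rho+O(\eta_L/\Sigma)$. As $\varphi_\Sigma\ge c/\Sigma$ on ${\cal B}$, Eq.~(\ref{eq:local}) follows from~(\ref{eq:gauss}). This completes the proof of Theorem 1.

\section{Error Analysis}\label{sec:errors}

We now prove Theorem 2. Let $f_\psi(t)=\langle\psi|e^{-itH}\psi\rangle$. The variance formula of Hams and De Raedt~\cite{HDR} states that, for every matrix $A$,
\begin{equation}
\EE_\psi\left|\langle\psi|A\psi\rangle-\tr A\right|^2=\frac{\|A\|_2^2-|\tr A|^2}{D+1}.
\end{equation}
Taking $A=e^{-itH}-1$ gives $\EE_\psi|f_\psi(t)-f(t)|\le\Sigma|t|D^{-1/2}$. Replacing $f$ by $f_\psi$ in~(\ref{eq:G}) therefore changes $G$, uniformly in $E$, by at most a random amount with expectation no larger than $\Sigma t_*D^{-1/2}$. With probability at least $1-D^{-1/4}$ the change is at most $CL^{1/6}D^{-1/4}$.

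If $q\ge2e^2t_*\|H\|$, truncation of the Taylor series changes $f_\psi(t)$ by at most $e^{-q}|t|/2t_*$ for $|t|\le2t_*$. This changes $G$ by at most $e^{-q}$. By~(\ref{eq:basic}) the choice $q=\lceil CL^{2/3}\rceil$ is sufficient.

Both errors are much smaller than $\eta_L/\Sigma$, because $\eta_L\ge\exp(-L^{1/6})$ for large $L$. The equation in step 4 therefore has a solution in ${\cal B}$, and every such solution is within $C\eta_L$ of $\gamma_k$. The moments in step 2 require storing only $\psi$ and two consecutive vectors $H^n\psi$. This proves (i).

For (ii) it suffices to evaluate $G$ to within $\delta/L$ and to use bisection on ${\cal B}$. By the bounds on the slope of $G$, this yields $\gamma_k$ to within $\delta/2$ for large $L$.

The integrand in~(\ref{eq:G}) is $\chi(t/t_*)$ times the average of $\sin[t(E-E_k)]/t$ over $k$. Its Lipschitz constant is polynomial in $L$. A midpoint rule with $\mathrm{poly}(L/\delta)$ nodes is therefore accurate enough, provided $f$ is known at the nodes to within $1/\mathrm{poly}(L/\delta)$. By~(\ref{eq:order}) this is achieved by truncating the cluster expansion at order $n=O(\log(L/\delta))$, which takes time $\mathrm{poly}(L)C^n=\mathrm{poly}(L/\delta)$. Only $O(\log(L/\delta))$ digits of the $J_P$ are needed, since changing $H$ by $H'$ changes $f(t)$ by at most $|t|\,\|H'\|$. This proves (ii).

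\section{Conclusions}\label{sec:conclusions}

For the generic and disordered models considered here, the inverse integration time does not limit the accuracy with which individual bulk eigenvalues can be found. The exact counting function agrees with its short-time approximation down to the scale $\eta_L$. That scale is an inverse power of $L$ in classes A and B, and a stretched exponential in class C. No assumption about integrability, chaos or localization is made, and the interactions need not be weak.

The results have definite limits. They concern energies of order $\sqrt L$, which account for all but an arbitrarily small fraction of the eigenvalues, and not the low-temperature end of the spectrum. In all three classes $\eta_L$ is much larger than the mean level spacing, so nothing follows about level repulsion. The constants are not optimized, and we make no claim for systems of the size accessible to present simulations.

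Finally, the stretched-exponential scale in class C comes from rare strong fields. We expect bounded or Gaussian fields to give an equally smooth spectrum in interacting models, but for them we have proved only the scale~(\ref{eq:eta}) of class B.

\appendix

\section{Generic translation-invariant models}\label{app:A}

Here we prove~(\ref{eq:estA}). The idea is that an accurate recurrence constrains two independent cumulants, whereas there is only one time variable to adjust.

Absorb the time into the coefficients by putting $x=(t,t\lambda)$, and write $m(x)$ for the corresponding value of $m(t)$. Suppose that $\nabla\kappa_j=\mu\nabla\kappa_2$ at some $x\ne0$. Euler's identity gives $j\kappa_j=2\mu\kappa_2$, and hence $\nabla(\kappa_j/\kappa_2^{j/2})=0$ at $x$. By~(\ref{eq:cum}) the polynomial $\det(\nabla\kappa_2,\nabla\kappa_j)(1,\lambda)$ is therefore not identically zero. It suffices to consider $\lambda$ in a compact interval $I$ that contains none of its zeros. By homogeneity, for $\lambda\in I$, $t\ge1$ and $y\in\mathbb R^2$,
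\begin{equation}\label{eq:grad}
|y|\le C\left(|y\cdot\nabla\kappa_2(x)|+|y\cdot\nabla\kappa_j(x)|\right).
\end{equation}

For large $\tau$ let
\[
S_\tau=\{(t,t\lambda):\tau\le t\le2\tau,\ \lambda\in I\}.
\]
Call $x\in S_\tau$ \emph{recurrent} if $m(x)\le\tau^{-K}$, with $K$ to be fixed below. We work on a torus with $V=O(\tau^d)$ sites. By~(\ref{eq:LR}) it can be chosen so that, for $x\in S_\tau$, the evolution of a single-site Pauli matrix differs from that on $\mathbb Z^d$ by at most $Ce^{-\tau}$.

Let $U(x)=e^{-iH(x)}$ on this torus. If $x$ is recurrent, translation invariance gives $\|U(x)-\sigma U(x)\sigma\|_2\le2\tau^{-K}$ for every single-site Pauli matrix $\sigma$. Tracing out the sites one at a time, we find
\begin{equation}
\|U(x)-\tr U(x)\|_2\le2V\tau^{-K}.
\end{equation}

Suppose that both $x$ and $x+y$ are recurrent. Then $U(x)^\dagger U(x+y)$ is within $4V\tau^{-K}$ of a multiple of the identity in the norm $\|\cdot\|_2$. On the other hand,
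\begin{equation}\label{eq:duh}
U(x)^\dagger U(x+y)=1-i\int_0^1e^{isH(x)}H(y)e^{-isH(x)}\,ds+O(V^2|y|^2)
\end{equation}
in operator norm. For $2\le n\le j$, multiply~(\ref{eq:duh}) by $H(x)^{n-1}-\tr H(x)^{n-1}$ and take the trace. This operator is traceless and commutes with $H(x)$. Since $\tr H(y)=0$, we obtain
\begin{equation}
\left|\tr H(x)^{n-1}H(y)\right|\le C(\tau V)^{j-1}\left(V\tau^{-K}+V^2|y|^2\right).
\end{equation}

The left-hand side is $1/n$ times the modulus of $y\cdot\nabla\tr H(x)^n$. The cumulants $V\kappa_2$ and $V\kappa_j$ are fixed polynomials in these moments, and the moments are bounded by $(C\tau V)^j$. By~(\ref{eq:grad}) there is thus an exponent $B=B(d,j)>0$, independent of $K$, such that for large $\tau$
\begin{equation}\label{eq:cluster}
|y|\le\tau^B\left(\tau^{-K}+|y|^2\right).
\end{equation}

Now set $K=3B+2$ and cover $S_\tau$ by $O(\tau^{2+2B})$ squares of diameter $\tau^{-B}/2$. By~(\ref{eq:cluster}), the recurrent points in one square form a set of diameter at most $2\tau^{B-K}$. The map $x\mapsto\lambda=x_2/x_1$ has Lipschitz constant $O(1/\tau)$ on $S_\tau$. The values of $\lambda$ that belong to a recurrent point therefore have total measure
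\[
O(\tau^{2+2B}\tau^{B-K-1})=O(1/\tau).
\]
Summing over $\tau=2,4,8,\dots$ and using the Borel--Cantelli lemma, we conclude that for almost every $\lambda$ we have $m(t)\ge t^{-K}$ for all large $t$.

For such a $\lambda$, $m$ has no zero at any $t_0>0$. Indeed, a zero would make $\alpha_{t_0}$ the identity, and $m$ would then vanish at all multiples of $t_0$. The function $m$ is continuous, so it is bounded below on compact subsets of $(0,\infty)$. Finally, $m(t)\ge ct$ near $t=0$, because some $\sigma_0^\alpha$ fails to commute with the interaction. This proves~(\ref{eq:estA}).

\section{Random fields}\label{app:B}

Here we prove~(\ref{eq:estB}). Fix $t>0$ and an integer $R\ge2vt+R_0$, where $R_0$ is a large constant. Take concentric cubes $Q^-\subset Q\subset Q^+$ of sides $R$, $3R$ and $5R$. Define $\Delta$ as in~(\ref{eq:Delta}), for the pair $Q\subset Q^+$. We will show that
\begin{equation}\label{eq:prob}
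\Pr\left[\Delta\ge c\min(t,1)\right]\ge1/8 .
\end{equation}
The reason is that a small collective shift of the fields changes the energy, which is conserved. Its effect on the propagator therefore accumulates in time.

Let $p\ge c$ on an interval $I$, and let $a_x$ be the coefficient of $\sigma_x^z$ in $H_0$. On one of the two outer thirds of $I$ we have $e_x(h+a_x)\ge c_1=|I|/6$ with a fixed sign $e_x=\pm1$. Let $\phi_x^2$ be a probability density supported in that third, where all $\phi_x$ are translates of one smooth function $\phi\ge0$. Then $p\ge w\phi_x^2$ for a constant $0<w<1$.

We may thus generate the fields in $Q^-$ in two steps. First we mark each site independently with probability $w$. Then we draw a marked field from $\phi_x^2$, and an unmarked one from $(p-w\phi_x^2)/(1-w)$.

Let $S$ be the set of marked sites and $N=|S|$. By the inequalities of Chebyshev and Markov, with probability at least $1/2$ we have $N\ge wR^d/2$ and the squares of all unmarked fields in $Q^+$ sum to at most $CR^d$. We condition on such a choice of marks and unmarked fields. The vector $h$ of marked fields then has density $\prod_{x\in S}\phi_x^2$.

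Put $A=\sum_{x\in S}e_x\sigma_x^z$ and $H_+=H_{Q^+}$. For every $h$ in the support of this density,
\begin{equation}\label{eq:overlap}
\tr H_+A\ge c_1N,\qquad \|H_+\|_2\le C_2\sqrt N,\qquad \tr A^4\le3N^2 .
\end{equation}
Compare $U=e^{-itH_+}$ with $U'=e^{-it(H_++sA)}$, which belongs to the fields $h+se$. We choose $s>0$ so that
\begin{equation}
u\equiv st\sqrt N=u_0\min(t,1),
\end{equation}
with a small constant $u_0$. Iterating Duhamel's formula twice and using H\"older's inequality gives
\begin{equation}\label{eq:UU}
U^\dagger U'=1-is\int_0^t\alpha^{Q^+}_{t'}(A)\,dt'+{\cal R},\qquad
\|{\cal R}\|_2\le\tfrac12s^2t^2(\tr A^4)^{1/2}\le u^2 .
\end{equation}

The operator $H_+-H_Q$ consists of strings that are not contained in $Q$, so it is orthogonal to $\alpha^Q_{t'}(A)$. Conservation of $H_+$ and~(\ref{eq:LR}) then give, for $0\le t'\le t$,
\begin{equation}\label{eq:energy}
\tr H_Q\,\alpha_{t'}^{Q^+}(A)\ge\tr H_+A-C\|H_+\|_2\,Ne^{-R/2}\ge c_1N/2 ,
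\end{equation}
provided $R_0$ is large.

Let $\theta$ be the larger of $\Delta(h)$ and $\Delta(h+se)$. In the norm $\|\cdot\|_2$, the operator $U^\dagger U'$ is within $2\theta$ of $({\cal T}_QU)^\dagger{\cal T}_QU'$. The latter acts trivially on $Q$ and is therefore orthogonal to $H_Q$. Multiplying~(\ref{eq:UU}) by $H_Q$, taking the trace and using~(\ref{eq:overlap}) and~(\ref{eq:energy}), we obtain
\begin{equation}
st\,c_1N/2\le C_2\sqrt N\,(2\theta+u^2).
\end{equation}
For $u_0\le c_1/4C_2$ this implies $\theta\ge c_1u/8C_2$. Hence at least one of $h$ and $h+se$ has $\Delta\ge c_1u/8C_2$.

It remains to compare the laws of $h$ and $h+se$. The overlap of the square roots of their densities is at least $1-Ns^2\int(\phi')^2/2$. Their total variation distance is consequently at most $Cs\sqrt N\le Cu_0$, which is at most $1/2$ for small $u_0$. Thus $\Delta(h)\ge c_1u/8C_2$ has conditional probability at least $1/4$. This proves~(\ref{eq:prob}).

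Now take $R=\lceil2vt+R_0+n\rceil$ and pack $\lfloor\ell/5R\rfloor^d$ disjoint copies of $Q^+$ into $\Lambda$. The corresponding $\Delta_i$ are independent, and by~(\ref{eq:prob})
\[
\EE e^{-\Delta_i^2/2}\le1-c\min(t^2,1).
\]
Taking the expectation of~(\ref{eq:factor}) gives~(\ref{eq:estB}). If no copy fits into $\Lambda$, then~(\ref{eq:estB}) is trivial for large $C$.

\section{Random fields with a power-law tail}\label{app:C}

Here we prove~(\ref{eq:estC}). A site with a strong field carries a dressed spin that is conserved for an exponentially long time. Averaging over the last digits of that field reduces the trace by a fixed factor, and we show that these factors multiply.

Fix $t\ge1$ and $n$, and put $R=2r(n+1)+1$. We pack $M_0=\lfloor\ell/R\rfloor^d$ disjoint cubes of side $R$ into $\Lambda$, and write $Q_x$ for the cube with center $x$. As before we may assume $M_0\ge1$.

Let $W=C_3R^d$ with a large constant $C_3$, and let $I=[W,W+k\pi/t)$ with $k=\lfloor Wt/\pi\rfloor$. Then $W/2\le|I|\le W$. By the assumption on the tail, $p$ dominates $w$ times the uniform density on $I$, where $w=cW^{-\nu}$. As in Appendix~\ref{app:B}, we mark each center with probability $w$ and draw a marked field uniformly from $I$.

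Call a center $x$ \emph{active} if it is marked and the other fields in $Q_x$ satisfy $\sum_y|h_y|\le2R^d\,\EE|h_y|$. The centers are active independently, each with probability at least $w/2$. If $C_3$ is large enough, every active center has
\begin{equation}\label{eq:small}
H_{Q_x}=h_x\sigma_x^z+K_x,\qquad \sum_{P\ \mathrm{in}\ K_x}|J_P|\le W/100 .
\end{equation}

For an active center write $h_x=h_x^0+\theta_x/t$, where $h^0_x\in W+(\pi/t)\mathbb Z$ and $0\le\theta_x<\pi$. We condition on everything except the $\theta_x$. These are then independent and uniform on $[0,\pi)$. Let $M$ be the number of active centers, and let $H^0$ be the Hamiltonian at $\theta=0$. Below, sums over $x$ run over the active centers.

\subsection*{Dressed spins}

Define
\begin{equation}
Z_x=\sign(h_x^0\sigma_x^z+K_x).
\end{equation}
The positive spectral projector is the integral of the resolvent over the circle of radius $h_x^0$ centered at $h_x^0$. Expanding the resolvent in powers of $K_x$ gives
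\begin{equation}\label{eq:Zseries}
Z_x=\sigma_x^z+\sum_{i\ge1}Z_x^{(i)},\qquad \|Z^{(i)}_x\|\le2\cdot100^{-i}.
\end{equation}
In particular $Y_x=\sigma^z_x-Z_x$ has norm at most $0.03$. The positive projectors of $Z_x$ and $\sigma_x^z$ on $Q_x$ therefore have the same rank. So the $Z_x$ are traceless Hermitian involutions with disjoint supports.

The term $Z_x^{(i)}$ is supported within distance $ir$ of $x$. To see this, regard it as a homogeneous polynomial of degree $i$ in the coefficients of the strings in $K_x$. To extract a given monomial we may set all other coefficients to zero. If some of the remaining strings are not connected to $x$ through overlapping supports, their sum acts on a separate tensor factor. By~(\ref{eq:small}) it is too small to change the sign of any eigenvalue. Then $Z_x$ does not depend on these coefficients, and the monomial does not occur.

Only the interaction terms that cross the boundary of $Q_x$ contribute to $[H^0,Z_x]$. Their norms sum to at most $CR^d$, and they commute with $Z^{(i)}_x$ for $i\le n$. Hence
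\[
\|[H^0,Z_x]\|\le CR^d100^{-n}.
\]
Apply the commuting contractions $A\mapsto(A+Z_xAZ_x)/2$ to $H^0$, one for each active center. The result is a Hermitian matrix $H'$, independent of $\theta$, with
\begin{equation}\label{eq:Hprime}
[H',Z_x]=0\ \text{ for all } x,\qquad \|H^0-H'\|\le CLe^{-4n}.
\end{equation}
Consequently $f(t)$ differs by at most $CtLe^{-4n}$ from
\begin{equation}
\tilde f(\theta)=\tr\exp\Big[-i\Big(tH'+\sum_x\theta_xZ_x+\sum_x\theta_xY_x\Big)\Big].
\end{equation}

\subsection*{Averaging over the phases}

We expand $\tilde f$ in a Dyson series in $\sum_x\theta_xY_x$. The term of order $i$ is a sum over $M^i$ sequences $x_1,\dots,x_i$ of active centers, each integrated over a simplex of volume $1/i!$.

Fix a sequence and the integration variables, and let $X=\{x_1,\dots,x_i\}$. For $x\notin X$, the operator $Z_x$ commutes with every factor of the integrand. The integrand therefore has the form
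\begin{equation}\label{eq:term}
\tr\Big[\exp\Big(-i\sum_{x\notin X}\theta_xZ_x\Big)B\Big]
=\sum_s\exp\Big(-i\sum_{x\notin X}\theta_xs_x\Big)\tr\Pi_sB .
\end{equation}
Here $B$ depends only on the $\theta_x$ with $x\in X$, and $\|B\|\le(0.03\pi)^i$. The sum runs over the signs $s_x=\pm1$, $x\notin X$, and $\Pi_s$ is the corresponding joint spectral projector of the $Z_x$.

The exponentials in~(\ref{eq:term}) are orthonormal for the uniform distribution of $\theta$. Moreover $\tr\Pi_s=2^{-(M-|X|)}$. The mean square of~(\ref{eq:term}) is thus at most $2^{-(M-i)}(0.03\pi)^{2i}$. By Minkowski's inequality,
\begin{equation}
\left(\EE_\theta|\tilde f|^2\right)^{1/2}
\le2^{-M/2}\sum_{i\ge0}\frac{(0.03\pi\sqrt2\,M)^i}{i!}\le e^{-M/5}.
\end{equation}

Finally we remove the conditioning. Independence of the cubes gives $\EE e^{-M/5}\le e^{-cwM_0}$, and $wM_0\ge cL/n^{d+\nu d}$. Adding the error that follows from~(\ref{eq:Hprime}) yields~(\ref{eq:estC}).

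\end{document}
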